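# A QR Feature-based Learning Algorithm Producing Spatially Adaptive Sparse Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Guo and Zhou obtained a closed-form kernel regression algorithm by soft thresholding along the eigenvectors of the Gramian matrix. We study the features obtained by stopping the eigenvalue computation early: order the $m$ sample points by Cholesky pivoting and perform a fixed number of steps of the QR algorithm. The inputs lie on a smooth compact $d$-dimensional manifold and have a density bounded above and below. For a class of Sobolev kernels we prove that the first $m/\log^2m$ features have the localization and cancellation of wavelets. Thresholding them requires no knowledge of the manifold or of its dimension, and the threshold does not depend on the smoothness of the regression function.

With a fixed Matérn kernel on a manifold without boundary, the algorithm attains the minimax rate, up to a logarithm, for bounded functions in the Besov spaces $B^\tau_{p,\infty}$ with $1\le p\le2$ and $\tau>d/p-d/2$. This holds below a smoothness limit, which is proportional to the number of steps when the density is smooth. For $p<2$ and $\tau>d/p$ the rate is polynomially faster than that of every algorithm linear in the outputs. On the circle, for $p=1$ and $\tau>3/2$, we prove the same gap in the empirical norm against all coordinatewise rules based on the eigenvectors. For kernels with a local inner product and one QR step, the output can also be made sparse in the kernel functions.

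**Keywords:** learning theory, empirical features, QR algorithm, wavelets, spatial adaptivity, reproducing kernel Hilbert space

## 1 Introduction

This paper presents a kernel algorithm for regression that is given by an explicit formula and adapts to *spatially varying smoothness*. Its starting point is the algorithm of Guo and Zhou [15], an $\ell^1$ version of the kernel projection machine [2], which thresholds the data along the eigenfunctions of an empirical integral operator. Their paper closes by asking what sparsity can be obtained from features computed by other numerical methods for the Gramian matrix. It also notes that sparsity in the features differs from sparsity in the kernel functions, and that the regularization parameter depends on the unknown regularity. One construction addresses these three points.

Let $X\subset\mathbb R^n$ be a compact $C^\infty$ submanifold of dimension $d\ge1$, with or without boundary, and let $dx$ be its volume measure. A sample $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ is drawn independently from a probability measure $\rho$ on $X\times\mathbb R$. We assume throughout that the marginal $\rho_X$ has a density bounded above and below by positive constants, and that the regression function $f_\rho(x)=\mathbb E[y|x]$ satisfies

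$$|f_\rho(x)|\le M,\qquad \mathbb E\big[e^{t(y-f_\rho(x))}\,\big|\,x\big]\le e^{M^2t^2/2},\qquad x\in X,\ t\in\mathbb R. \tag{1}$$

This holds when $|y|\le M$. Write $\rho_{\mathbf x}$ for the empirical measure of $\mathbf x=\{x_i\}$. The subscripts $\rho$ and $\mathbf x$ on norms and inner products refer to $L^2_{\rho_X}$ and $L^2_{\rho_{\mathbf x}}$.

Let $K$ be a Mercer kernel on $X$ with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x=K(\cdot,x)$. We call $K$ a *pseudolocal Sobolev kernel of order* $s>d/2$ if $\mathcal H_K=H^s(X)$ with equivalent norms and

$$|\langle u,v\rangle_K|\le C_0\int_X\!\int_X\frac{|u(x)||v(x')|}{|x-x'|^{d+2s}}\,dx\,dx'\quad\text{whenever }u,v\in\mathcal H_K\text{ have disjoint supports.} \tag{2}$$

We call $K$ *local* if (2) holds with $C_0=0$. The usual inner product of a Sobolev space of integer order gives a local kernel. If $X$ has no boundary, the restriction to $X$ of any Matérn kernel on $\mathbb R^n$ of index $\nu>0$ is pseudolocal of order $s=\nu+d/2$; see Section 6. The Laplace kernel $e^{-|x-x'|}$ is the case $\nu=1/2$.

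The integral operator and its empirical version are

$$L_Kf=\int_Xf(x)K_x\,d\rho_X(x),\qquad L_K^{\mathbf x}f=\frac1m\sum_{i=1}^mf(x_i)K_{x_i}.$$

Order the sample points as $\xi_1,\dots,\xi_m$ by the pivoting rule of the Cholesky factorization. That is, $\xi_{j+1}$ is a sample point $x$ maximizing the $\mathcal H_K$-distance from $K_x$ to $\operatorname{span}\{K_{\xi_1},\dots,K_{\xi_j}\}$. Fix an integer $q\ge1$. The *QR features* $\psi_1,\psi_2,\dots$ are obtained by Gram–Schmidt orthonormalization of

$$(L_K^{\mathbf x})^{q-1}K_{\xi_1},\ (L_K^{\mathbf x})^{q-1}K_{\xi_2},\ \dots$$

with respect to $\langle\cdot,\cdot\rangle_{\mathbf x}$. With $J=\lfloor m/\log^2m\rfloor$ and $\gamma=8M\sqrt{\log m/m}$, the learning algorithm is

$$c^{\mathbf z}=\arg\min_{c\in\mathbb R^J}\Big\{\frac1m\sum_{i=1}^m\Big(\sum_{j=1}^Jc_j\psi_j(x_i)-y_i\Big)^2+\gamma\|c\|_1\Big\},\qquad f^{\mathbf z}=\sum_{j=1}^Jc_j^{\mathbf z}\psi_j. \tag{3}$$

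As in [15], orthonormality separates the variables and gives

$$c_j^{\mathbf z}=\operatorname{sgn}(S_j)\Big(|S_j|-\frac\gamma2\Big)_+,\qquad S_j=\frac1m\sum_{i=1}^my_i\psi_j(x_i). \tag{4}$$

**Remark 1.** The Gramian matrix $\mathbb K=(K(\xi_i,\xi_j))_{i,j}$ is almost surely invertible. If $\mathbb K^q=QU$ is the QR factorization, with $U$ having positive diagonal, then $\psi_j=\sqrt m\sum_i(\mathbb K^{-1}Q)_{ij}K_{\xi_i}$. The matrix $Q$ is the orthogonal factor accumulated in $q$ steps of the unshifted QR algorithm [13]. If $\mathbb K$ has simple eigenvalues, the columns of $Q$ converge to its eigenvectors as $q\to\infty$. Up to order and scaling, the features of [15] are therefore the case $q=\infty$.

Our first theorem describes the features for every finite $q$.

**Theorem 1.** *Let $K$ be a pseudolocal Sobolev kernel of order $s$, let $q\ge1$ and $d<\beta<2s$. There are constants $C,c,m_0>0$ such that for $m\ge m_0$, with confidence $1-1/m$,*

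$$\big|(L_K^{\mathbf x})^k\psi_j(x)\big|\le C\,j^{\frac12-\frac{2sk}d}\big(1+j^{1/d}|x-\xi_j|\big)^{-\beta} \tag{5}$$

*for all $x\in X$, $1\le j\le J$ and $0\le k\le q$. If $K$ is local, the last factor can be replaced by $\exp(-cj^{1/d}|x-\xi_j|)$.*

The case $k=0$ says that $\psi_j$ is concentrated within distance about $j^{-1/d}$ of its pivot. The cases $k\ge1$ express cancellation of order $2sq$ and play the part of vanishing moments. This structure has the following consequence for learning. Here $\|c\|_0$ counts the nonzero entries of $c$.

**Theorem 2.** *Let $X$ have no boundary, let $K$ be a Matérn kernel of index $\nu$, and put $s=\nu+d/2$. Let $f_\rho\in B^\tau_{p,\infty}(X)$ with $1\le p\le2$ and $\frac dp-\frac d2<\tau<2sq$. If $\tau\ge2s$, assume also that the density of $\rho_X$ is $C^\infty$. For $m\ge m_0$ there is an event $\mathcal E$ of probability at least $1-3/m$ such that*

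$$\begin{aligned}\mathbb E\Big[1_{\mathcal E}\big(\|f^{\mathbf z}-f_\rho\|_\rho^2+\|f^{\mathbf z}-f_\rho\|_{\mathbf x}^2\big)\Big]&\le C\Big(\frac{\log m}m\Big)^{\frac{2\tau}{2\tau+d}},\\ \mathbb E\big[1_{\mathcal E}\|c^{\mathbf z}\|_0\big]&\le C\Big(\frac m{\log m}\Big)^{\frac d{2\tau+d}}.\end{aligned} \tag{6}$$

*The constants $C$ and $m_0$ depend on $f_\rho$ only through $M$ and a bound for its Besov norm.*

**Remark 2.** The exponent of the error is minimax optimal, already on the smaller Hölder class [28]. By Markov's inequality, each bound holds without the expectation, with confidence $1-\delta-3/m$ and constant $C/\delta$. The indicator can be removed from the error bound if $f^{\mathbf z}$ is clipped to $[-M,M]$. In the empirical norm no clipping is needed, since $\|f^{\mathbf z}\|_{\mathbf x}^2\le\frac1m\sum y_i^2$ and (1) gives $\mathbb E[1_{\mathcal E^c}y_i^2]=O(\log m/m)$.

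The next theorem shows that neither linear algorithms nor thresholded eigenfunctions can replace (3).

**Theorem 3.** *Let $X$ have no boundary, let $\rho_X$ be uniform, and let the noise be $N(0,M^2)$ and independent of $x$. Let $\mathcal B$ consist of the functions in the unit ball of $B^\tau_{p,\infty}(X)$ that are bounded by $M$. The following hold for large $m$ with some $c>0$.*

*(a) Let $1\le p<2$, $\tau>d/p$ and $\tau'=\tau-\frac dp+\frac d2$. Every estimator $\hat f$ that is linear in $(y_i)$ for fixed $\mathbf x$ satisfies*
$$\sup_{f_\rho\in\mathcal B}\mathbb E\|\hat f-f_\rho\|_\rho^2\ge c\,m^{-\frac{2\tau'}{2\tau'+d}}.$$

*(b) Let $X$ be the unit circle, $\|v\|_K^2=\|v\|_\rho^2+\|v^{(s)}\|_\rho^2$ with $s\in\mathbb N$, $p=1$ and $\tau>3/2$. Let $e_1,\dots,e_m$ be eigenfunctions of $L_K^{\mathbf x}$ that are orthonormal in $L^2_{\rho_{\mathbf x}}$. Every estimator $\hat f=\sum_i\eta_i\big(\frac1m\sum_ly_le_i(x_l)\big)e_i$, where the functions $\eta_i:\mathbb R\to\mathbb R$ may depend on $\mathbf x$, satisfies*
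$$\sup_{f_\rho\in\mathcal B}\mathbb E\|\hat f-f_\rho\|_{\mathbf x}^2\ge c\,m^{-\frac{2\tau-1}{2\tau}}.$$
*With the same kernel and any fixed $q>\tau/(2s)$, algorithm (3) satisfies (6), with the larger exponent $\frac{2\tau}{2\tau+1}$.*

**Remark 3.** Optimal rates for spectral algorithms are known under source conditions in $L^2$ [3, 10], and monotone spectral filters are compared instance by instance in [19]. Thresholding along empirical eigenfunctions was developed further in [14, 16, 26]. All these rules fall under Theorem 3(b) when their parameters are chosen without looking at the outputs. Part (a) is the classical linear lower bound [9], which has been used to separate kernel methods from deep networks [29]. We include its proof for completeness. On unknown manifolds, nonuniform smoothness has been treated by deep networks [21] and by local polynomials on adaptive partitions [20]. Theorem 2 obtains it from one fixed kernel and standard matrix factorizations.

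**Remark 4.** For $K(x,x')=\min\{x,x'\}$, $q=1$, dyadic points and Lebesgue measure, our construction is essentially the Franklin system, whose decay was proved in [5]. In several variables, the closest results concern the $L^2$ projector onto Sobolev kernel spaces [17] and the decay of Cholesky factors of Green's function matrices [24]. The latter correspond to orthogonality in $\mathcal H_K$; see [32] for denoising in such bases. Orthogonalized kernel functions have long been used in practice [4]. Other orthonormal multiscale bases on data come from repeated pivoted orthogonalization of diffusion operators [6] or from cluster trees and polynomial moments [18]. For certain spectral frames on sampled manifolds, localization with constants independent of the sample size was conjectured in [12]. Theorem 1 gives bounds of that kind for a different, orthonormal, system.

Theorem 1 is proved in Section 4, and Theorems 2 and 3 in Section 6.

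## 2 General Analysis

Our general result measures regularity through $L_K$, as is customary in learning theory, but in $L^p=L^p_{\rho_X}$. We assume that for some $1\le p\le2$, some integer $1\le k\le q$, some $0<\tau\le2sk$ and some $D>0$,

$$\inf_{g\in L^p}\Big\{\|f_\rho-L_K^kg\|_{L^p}+h^{2sk}\|g\|_{L^p}\Big\}\le Dh^\tau,\qquad0<h\le1. \tag{7}$$

The condition $f_\rho=L_K^rg_\rho$, $g_\rho\in\mathcal H_K$, of [15] implies (7) with $p=2$ and $\tau=(2r+1)s$ when $k\ge r+\frac12$, as one sees by cutting the spectrum of $L_K$ at $h^{2s}$. Smaller values of $p$ allow $f_\rho$ to be rough on small sets.

**Theorem 4.** *Let $K$ be a pseudolocal Sobolev kernel of order $s$ and assume (7). For $m\ge m_0$ there is an event $\mathcal E$ of probability at least $1-3/m$ with the following properties.*

*(a) If $p(2\tau+d)>2d$, then (6) holds.*

*(b) If $p(2\tau+d)>2(2s+d)$, then $f_\rho$ has a version in $\mathcal H_K$, and*
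$$\mathbb E\big[1_{\mathcal E}\|f^{\mathbf z}-f_\rho\|_K^2\big]\le C\Big(\frac{\log m}m\Big)^{\frac{2(\tau-s)}{2\tau+d}}. \tag{8}$$

*(c) If $p(2\tau+d)\le2d$, then $\mathbb E\big[1_{\mathcal E}\|f^{\mathbf z}-f_\rho\|_\rho^2\big]\le Cm^{-p\tau/d}\log^2m$.*

*The constants $C$ and $m_0$ depend only on $X$, $K$, the density bounds, $q$, $M$, $D$, $p$ and $\tau$.*

The exponent in (8) is optimal already for $p=2$ [3]. For local kernels, sparsity in the features carries over to the kernel functions.

**Corollary 1.** *In Theorem 4 let $K$ be local and $q=1$. Write $\psi_j=\sum_{i\le j}a_{ij}K_{\xi_i}$, and obtain $\tilde f^{\mathbf z}$ from $f^{\mathbf z}$ by deleting all $a_{ij}$ with $|a_{ij}|\le m^{-3}$. On $\mathcal E$ we have $\|\tilde f^{\mathbf z}-f^{\mathbf z}\|_K\le C/m$, and $\tilde f^{\mathbf z}$ is a combination of at most $C\|c^{\mathbf z}\|_0\log^dm$ functions $K_{x_i}$.*

**Example 1.** Let $X$ be the unit ball of $\mathbb R^d$ and $K$ the kernel of $H^s(X)$ with integer $s>d/2$, as in [15, Example 1]. Let $f_\rho=\int K_x\,d\pi(x)$ for a finite signed measure $\pi$. Approximating $\pi$ weakly by densities gives (7) with $p=k=1$ and $\tau=2s$. With $q=1$, the squared error is thus of order $(\log m/m)^{4s/(4s+d)}$, and $O(m^{d/(4s+d)}\log^dm)$ kernel functions suffice, both in the sense of (6).

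## 3 Preliminary Analysis for the Pivots

We write $a\lesssim b$ if $a\le Cb$ with $C$ depending only on the fixed data of the statement being proved, and $a\asymp b$ if $a\lesssim b\lesssim a$. The sample size is always assumed large. After rescaling, $X$ has diameter at most 1. Balls satisfy $\rho_X(B(x,h))\asymp h^d$ for $x\in X$ and $0<h\le1$.

A finite set $\Xi\subset X$ is *$h$-separated* if its points are at least $h$ apart, and *$h$-dense* if every point of $X$ is within distance $h$ of it. Define the Hilbert norms

$$\|v\|_{(h)}^2=\|v\|_\rho^2+h^{2s}\|v\|_K^2,\qquad0<h\le1.$$

Fix $0<\vartheta<\min\{1,s-d/2\}$ and a smooth function $b$ on $\mathbb R^n$ with $b(0)=1$ and support in the ball of radius $1/3$. Put $b_{\xi,h}=b((\cdot-\xi)/h)$. We collect some standard properties of Sobolev spaces.

**Lemma 1.** *Let $0<h\le1$ and $v\in\mathcal H_K$.*

*(a) If smooth functions $\varphi_a$ satisfy $|\partial^\alpha\varphi_a|\le C_\alpha h^{-|\alpha|}$ and their supports have bounded overlap, then $\sum_a\|\varphi_av\|_{(h)}^2\lesssim\|v\|_{(h)}^2$.*

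*(b) If $\Xi$ is $h$-separated, then $h^d\sum_{\xi\in\Xi}\sup_{B(\xi,h)}|v|^2\lesssim\|v\|_{(h)}^2$. Moreover,*
$$|v(x)-v(x')|\lesssim h^{-d/2}(|x-x'|/h)^\vartheta\|v\|_{(h)}.$$

*(c) If $\Xi$ is $h$-separated, then $\|\sum_{\xi\in\Xi}a_\xi b_{\xi,h}\|_{(h)}^2\lesssim h^d\sum a_\xi^2$.*

*(d) If $\Xi$ is $h$-dense, then $\|v\|_\rho^2\lesssim h^d\sum_{\xi\in\Xi}v(\xi)^2+h^{2s}\|v\|_K^2$.*

*Proof.* Parts (a) and (c) follow from the Leibniz rule for integer orders and by interpolation for other orders. The interpolation is uniform in $h$ because $\|v\|_{(h)}\asymp\|(I+h\Lambda)^sv\|_\rho$, where $\Lambda$ is a positive self-adjoint operator such that $\Lambda^t$ has domain $H^t(X)$ for $0\le t\le\lceil s\rceil$.

The Gagliardo–Nirenberg inequalities give the second bound in (b), and also $\|v\|_\infty\lesssim h^{-d/2}\|v\|_{(h)}$. Applying the latter to cutoffs of $v$ and summing by (a) gives the first bound. For small $h$, part (d) is the sampling inequality of [1, Theorem 4.1], applied in the charts of a finite atlas. For $h$ bounded below it is trivial. □

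Let $h_*=(C_*\log m/m)^{1/d}$. Partition $X$ into the Voronoi cells of a maximal $h_*$-separated set. Each cell has diameter at most $2h_*$ and measure $\asymp h_*^d$. Let $\Omega$ be the event that the sample points are distinct and the empirical measure of every cell is within a factor 2 of its $\rho_X$-measure. For large $C_*$, Chernoff's bound gives $\mathbb P(\Omega)\ge1-1/m$.

On $\Omega$, the sample is $2h_*$-dense, $\rho_{\mathbf x}(B(x,h))\lesssim h^d$ for $h\ge h_*$, and

$$\|v\|_{(h)}^2\asymp\|v\|_{\mathbf x}^2+h^{2s}\|v\|_K^2,\qquad h_*\le h\le1. \tag{9}$$

One direction of (9) is Lemma 1(b) at scale $h_*$. For the other, choose in every cell a sample point at which $|v|$ is smallest, and use Lemma 1(d).

Until the end of Section 4, statements involving the sample are made on $\Omega$. Put $\Xi_i=\{\xi_1,\dots,\xi_i\}$ and $h_j=j^{-1/d}$. Note that $h_J/h_*\to\infty$. The next lemma is a version for sampled points of the uniformity of greedy kernel points [31].

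**Lemma 2.** *For $j\le J$, the set $\Xi_j$ is $ch_j$-separated and $Ch_j$-dense.*

*Proof.* Let $\delta_i=\max_{x\in X}\operatorname{dist}(x,\Xi_i)$ for $1\le i\le J$. Comparing volumes gives $\delta_i\gtrsim h_i$, so $\delta_i\ge4h_*$. The pivot $\xi_{i+1}$ maximizes over the sample the function

$$\mathcal P_i(x)=\sup\{|e(x)|:\ \|e\|_K\le1,\ e|_{\Xi_i}=0\}.$$

Some sample point $x$ has distance at least $\delta_i/2$ from $\Xi_i$. Testing with $b_{x,\delta_i}$ shows that $\mathcal P_i(\xi_{i+1})\ge\mathcal P_i(x)\gtrsim\delta_i^{s-d/2}$. On the other hand, each admissible $e$ has $\|e\|_{(\delta_i)}\lesssim\delta_i^s$ by Lemma 1(d). Lemma 1(b) then gives

$$\mathcal P_i(\xi_{i+1})\lesssim\delta_i^{s-d/2}\big(\operatorname{dist}(\xi_{i+1},\Xi_i)/\delta_i\big)^\vartheta.$$

Hence $\operatorname{dist}(\xi_{i+1},\Xi_i)\gtrsim\delta_i$. As $\delta_i$ is nonincreasing, $\Xi_j$ is $c\delta_j$-separated, and comparing volumes gives $\delta_j\lesssim h_j$. □

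Write $G=L_K^{\mathbf x}$, so that $\langle Gu,v\rangle_K=\langle u,v\rangle_{\mathbf x}$. Define

$$V_i^k=G^{k-1}\operatorname{span}\{K_\xi:\xi\in\Xi_i\},\qquad V_0^k=\{0\}.$$

Then $V_i^q=\operatorname{span}\{\psi_1,\dots,\psi_i\}$. A function is $\mathcal H_K$-orthogonal to $V_i^1$ exactly when it vanishes on $\Xi_i$.

**Lemma 3.** *Let $j\le J$, $h=h_j$, $i\in\{j-1,j\}$ and $k\ge1$.*

*(a) The $\mathcal H_K$-orthogonal projection $\mathcal I$ onto $V_i^1$ satisfies*
$$h^s\|\mathcal Iv\|_K\le C\|v\|_{\mathbf x}+\tfrac12h^s\|v\|_K,\qquad v\in\mathcal H_K. \tag{10}$$

*(b) If $u\in V_i^k$, then $\|u\|_{(h)}\lesssim\|u\|_{\mathbf x}$.*

*(c) If $e$ is $\mathcal H_K$-orthogonal to $V_i^k$, then $\|e\|_{(h)}\lesssim h^s\|e\|_K$.*

*Proof.* The case $i=0$ is trivial. The function $\mathcal Iv$ is the interpolant of $v$ on $\Xi_i$ of least norm. Use Lemma 1(c), then Lemma 1(b) and (9) at scale $\eta h$ for a small constant $\eta$:

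$$h^{2s}\|\mathcal Iv\|_K^2\lesssim h^d\sum_{\xi\in\Xi_i}v(\xi)^2\lesssim\eta^{-d}\|v\|_{\mathbf x}^2+\eta^{2s-d}h^{2s}\|v\|_K^2.$$

The implied constants do not depend on $\eta$, and $\eta h\ge h_*$ for large $m$. Since $2s>d$, this proves (a).

For $k=1$, part (b) follows from (10) and (9), and part (c) from Lemma 1(d). For larger $k$, note that $a\mapsto\langle G^av,v\rangle_K$ is log-convex. Hence the quotient $\|v\|_{\mathbf x}/\|v\|_K$ does not decrease when $v$ is replaced by $Gv\ne0$. With (9), this gives (b). In (c), either $Ge=0$, in which case $\|e\|_{\mathbf x}=0$, or $G^{k-1}e$ is nonzero and orthogonal to $V_i^1$. In the second case the quotient of $G^{k-1}e$, and therefore that of $e$, is $\lesssim h^s$. Now apply (9). □

## 4 Localization of the Features

We conjugate the relevant operators by slowly varying weights, following the idea of Combes and Thomas [7]. For $x_0\in X$, $0<h\le1$ and $0<\epsilon\le1$, let

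$$W(x)=\big(1+\epsilon^2|x-x_0|^2/h^2\big)^{\beta/2}.$$

If $K$ is local, we also allow $W(x)=\exp\sqrt{1+\epsilon^2|x-x_0|^2/h^2}$. A *weight at scale $h$* is a function $w=W$ or $w=1/W$. Every weight satisfies $|\partial^\alpha w|\le C_\alpha(\epsilon/h)^{|\alpha|}w$. Since $\beta>1$, the polynomial weights also satisfy

$$\Big|\frac{w(x)}{w(x')}-1\Big|\le\Big(1+\epsilon\frac{|x-x'|}h\Big)^\beta-1\le\epsilon\Big(1+\frac{|x-x'|}h\Big)^\beta. \tag{11}$$

The implied constants in Lemmas 4–6 do not depend on $\epsilon$ or $x_0$.

**Lemma 4.** *For every weight $w$ at scale $h$ and all $u,v\in\mathcal H_K$,*
$$h^{2s}\big|\langle wu,w^{-1}v\rangle_K-\langle u,v\rangle_K\big|\lesssim\epsilon\|u\|_{(h)}\|v\|_{(h)}.$$

*Proof.* Let $\{z_a\}$ be a maximal $h$-separated set. Take a partition of unity $\{\varphi_a\}$ as in Lemma 1(a), with $\varphi_a$ supported in $B(z_a,2h)$. Put $u_a=\varphi_au$ and $v_b=\varphi_bv$, and write

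$$wu_a=w(z_a)(u_a+u_a'),\qquad w^{-1}v_b=w(z_b)^{-1}(v_b+v_b').$$

The derivative bounds for $w$ and Lemma 1(a) give $|u_a'|\lesssim\epsilon|u_a|$ and $\|u_a'\|_{(h)}\lesssim\epsilon\|u_a\|_{(h)}$, and likewise for $v_b'$. With $t_{ab}=w(z_a)/w(z_b)$, the difference to be estimated is $\sum_{a,b}D_{ab}$, where

$$D_{ab}=(t_{ab}-1)\langle u_a,v_b\rangle_K+t_{ab}\big(\langle u_a',v_b+v_b'\rangle_K+\langle u_a,v_b'\rangle_K\big).$$

Let $r_{ab}=|z_a-z_b|/h$. If $r_{ab}\le5$, then $|t_{ab}-1|\lesssim\epsilon$, so $h^{2s}|D_{ab}|\lesssim\epsilon\|u_a\|_{(h)}\|v_b\|_{(h)}$. If $r_{ab}>5$, the supports are at least $r_{ab}h/5$ apart. Then $D_{ab}=0$ for a local kernel. Otherwise (2), (11) and $\|u_a\|_{L^1}\lesssim h^{d/2}\|u_a\|_\rho$ give

$$h^{2s}|D_{ab}|\lesssim\epsilon\,r_{ab}^{\beta-d-2s}\|u_a\|_\rho\|v_b\|_\rho.$$

Since $\beta<2s$, we have $\sum_b(1+r_{ab})^{\beta-d-2s}\lesssim1$. Schur's test and Lemma 1(a) finish the proof. □

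Let $\mu=\rho_X$ and $0<h\le1$, or $\mu=\rho_{\mathbf x}$ and $h_*\le h\le1$. For $f\in L^2_\mu$, define the regularized least squares fit $A_\mu f\in\mathcal H_K$ by

$$\langle A_\mu f,v\rangle_\mu+h^{2s}\langle A_\mu f,v\rangle_K=\langle f,v\rangle_\mu,\qquad v\in\mathcal H_K. \tag{12}$$

The form on the left defines a norm equivalent to $\|\cdot\|_{(h)}$. We write $A=A_{\rho_X}$, $\hat A=A_{\rho_{\mathbf x}}$, $R=I-A$ and $\hat R=I-\hat A$.

By restriction to the sample, identify $\operatorname{span}\{K_{x_i}\}_{i=1}^m$ with $L^2_{\rho_{\mathbf x}}$. Weights act on the latter space as diagonal matrices, and operator norms in this section refer to it. Inside $\|\cdot\|_{(h)}$ or $\langle\cdot,\cdot\rangle_K$, the symbol $wu$ means the pointwise product on $X$. On $L^2_{\rho_{\mathbf x}}$, the operator $\Gamma=h^{-2s}G$ is positive definite, and

$$\hat A=\Gamma(I+\Gamma)^{-1},\qquad\hat R=(I+\Gamma)^{-1}.$$

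**Lemma 5.** *If $\epsilon$ is small enough, every weight $w$ at scale $h$ has the following properties.*

*(a) $\|wA_\mu(w^{-1}f)-A_\mu f\|_{(h)}\lesssim\epsilon\|f\|_\mu$ and $\|wA_\mu f\|_{(h)}\lesssim\|wf\|_\mu$.*

*(b) Let $h$ and $i$ be as in Lemma 3, and let $\Pi$ be the orthogonal projection of $L^2_{\rho_{\mathbf x}}$ onto $V_i^1$. Then $\|wu\|_{(h)}\lesssim\|wu\|_{\mathbf x}$ for $u\in V_i^1$, and $\|w\Pi w^{-1}-\Pi\|\lesssim\epsilon$.*

*Proof.* (a) Let $u=wA_\mu(w^{-1}f)$. Equation (12) for $w^{-1}f$, tested with $wv$, reads

$$\langle u,v\rangle_\mu+h^{2s}\langle w^{-1}u,wv\rangle_K=\langle f,v\rangle_\mu.$$

Subtract (12) and take $v=u-A_\mu f$. Lemma 4 gives $\|u-A_\mu f\|_{(h)}\lesssim\epsilon\|u\|_{(h)}$. Since $\|A_\mu f\|_{(h)}\lesssim\|f\|_\mu$, both claims follow for small $\epsilon$.

(b) This is a superapproximation argument in the sense of [22]. Put $v=wu$ and $e=v-\mathcal Iv$. Both $e$ and $we$ vanish on $\Xi_i$, so $\langle u,we\rangle_K=0$. By Lemmas 3(c) and 4,

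$$\|e\|_{(h)}^2\lesssim h^{2s}\|e\|_K^2=h^{2s}\big(\langle v,e\rangle_K-\langle w^{-1}v,we\rangle_K\big)\lesssim\epsilon\|v\|_{(h)}\|e\|_{(h)}.$$

Together with (10), this gives $\frac12h^s\|v\|_K\le C\|v\|_{\mathbf x}+C\epsilon\|v\|_{(h)}$. For small $\epsilon$, (9) yields $\|v\|_{(h)}\lesssim\|v\|_{\mathbf x}$, which is the first claim. It follows that

$$\|(I-\Pi)v\|_{\mathbf x}\le\|e\|_{\mathbf x}\lesssim\epsilon\|v\|_{\mathbf x}.$$

The same holds with $1/w$ in place of $w$. The spaces $w^{\pm1}V_i^1$ have the same dimension as $V_i^1$, so their orthogonal projections $\Pi_\pm$ satisfy $\|\Pi_\pm-\Pi\|\lesssim\epsilon$. The operator $\Pi_w=w\Pi w^{-1}$ obeys $\Pi_+\Pi_w=\Pi_w$ and $\Pi_-(I-\Pi_w)=0$. Hence

$$\Pi_w-\Pi=(\Pi_+-\Pi)\Pi_w+(\Pi_--\Pi)(I-\Pi_w).$$

Thus $\|\Pi_w-\Pi\|\lesssim\epsilon(1+\|\Pi_w\|)$, and the second claim follows for small $\epsilon$. □

To pass from one step to $q$ steps, we express the orthogonal projection $P_i$ of $L^2_{\rho_{\mathbf x}}$ onto $V_i^q$ through a well-conditioned system involving only $\hat A$ and $\Pi$. Put $E=\hat A^{q-1}$ and $F=\hat R^{q-1}$. These are commuting positive definite contractions with $E=\Gamma^{q-1}F$ and $E+F\ge2^{1-q}I$.

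**Lemma 6.** *Let $h$ and $i$ be as in Lemma 3. If $\epsilon$ is small enough and $w$ is a weight at scale $h$, or if $w=1$, then*
$$\|wE^{-1}P_if\|_{\mathbf x}+\|wF^{-1}(f-P_if)\|_{\mathbf x}\lesssim\|wf\|_{\mathbf x},\qquad f\in L^2_{\rho_{\mathbf x}}.$$

*Proof.* Unmarked norms and inner products are those of $L^2_{\rho_{\mathbf x}}$. For a unit vector $u\in V_i^1$, Lemma 3(b) gives $\langle\Gamma^{-1}u,u\rangle=h^{2s}\|u\|_K^2\lesssim1$. For a unit vector $v\perp V_i^1$, the function $Gv$ vanishes on $\Xi_i$. Lemma 3(c) gives $\|Gv\|_K^2=\langle Gv,v\rangle\lesssim h^s\|Gv\|_K$, so $\langle\Gamma v,v\rangle\lesssim1$.

Now $E=(I+\Gamma^{-1})^{1-q}$ and $F=(I+\Gamma)^{1-q}$. Jensen's inequality for $t\mapsto(1+t)^{1-q}$ therefore yields

$$\|Eu\|\gtrsim\|u\|\quad(u\in V_i^1),\qquad\|Fv\|\gtrsim\|v\|\quad(v\perp V_i^1). \tag{13}$$

Define a linear map on pairs of vectors by

$$\Phi(u,v)=\big(Eu+Fv,\ (I-\Pi)Fu+\Pi Ev\big).$$

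We claim that $\|\Phi^{-1}\|\lesssim1$. Let $\delta=\|\Phi(u,v)\|$ and $N=\|u\|+\|v\|$. The vectors $(I-\Pi)Fu$ and $\Pi Ev$ are orthogonal, so each has norm at most $\delta$. Consequently

$$|\langle Eu,Fv\rangle|=|\langle Fu,\Pi Ev\rangle+\langle(I-\Pi)Fu,Ev\rangle|\le\delta N,$$

and $\|Eu\|^2+\|Fv\|^2\le\delta^2+2\delta N$. By (13),

$$\|Fu\|\lesssim\|E\Pi Fu\|+\delta\le\|FEu\|+2\delta\le\|Eu\|+2\delta.$$

In the same way $\|Ev\|\lesssim\|Fv\|+\delta$. Since $E+F\ge2^{1-q}I$, we obtain $N\lesssim\delta+\sqrt{\delta N}$, which proves the claim.

The entries of $\Phi$ are fixed polynomials in $\hat A$ and $\Pi$. Lemma 5 gives $\|w\Phi w^{-1}-\Phi\|\lesssim\epsilon$, and hence $\|w\Phi^{-1}w^{-1}\|\lesssim1$ for small $\epsilon$. Finally, let $u=E^{-1}P_if$ and $v=F^{-1}(f-P_if)$. Then $Fu=\Gamma^{1-q}P_if\in V_i^1$ and $Ev=\Gamma^{q-1}(f-P_if)\perp V_i^1$. So $\Phi(u,v)=(f,0)$, and the lemma follows. □

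From now on $\epsilon$ is fixed so that Lemmas 5 and 6 hold.

*Proof of Theorem 1.* Let $h=h_j$ and $\psi=\psi_j$. Center $W$ at $\xi_j$, and let $w$ be $W$ or $1/W$. By Lemma 5(a), $\hat A$ and $\hat R$ are bounded in the norm $\|w\cdot\|_{\mathbf x}$. We first show that

$$\|w\Gamma^k\psi\|_{(h)}\lesssim\|w\psi\|_{\mathbf x},\qquad0\le k\le q. \tag{14}$$

As $P_{j-1}\psi=0$, Lemma 6 gives $\|wF^{-1}\psi\|_{\mathbf x}\lesssim\|w\psi\|_{\mathbf x}$. For $k<q$ we have $\Gamma^k\psi=\hat A^k\hat R^{q-1-k}F^{-1}\psi$, so $\|w\Gamma^k\psi\|_{\mathbf x}\lesssim\|w\psi\|_{\mathbf x}$. The function $e=\Gamma^q\psi$ vanishes on $\Xi_{j-1}$ because $\psi\perp V_{j-1}^q$ in $L^2_{\rho_{\mathbf x}}$. By Lemmas 3(c) and 4,

$$\begin{aligned}\|we\|_{(h)}^2\lesssim h^{2s}\|we\|_K^2&\le h^{2s}\langle e,w^2e\rangle_K+C\epsilon\|we\|_{(h)}^2\\&=\langle w\Gamma^{q-1}\psi,we\rangle_{\mathbf x}+C\epsilon\|we\|_{(h)}^2.\end{aligned}$$

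Decreasing $\epsilon$ if necessary, we obtain (14) for $k=q$. For $1\le k<q$, apply Lemma 5(a) to $\Gamma^k\psi=\hat A(\Gamma^{k-1}\psi+\Gamma^k\psi)$. For $k=0$ and $q=1$, use Lemma 5(b). For $k=0$ and $q\ge2$, write $\psi=\hat A^{q-1}E^{-1}P_j\psi$ and use Lemmas 5(a) and 6. This proves (14).

By Lemma 6, $\|WP_iW^{-1}\|\lesssim1$ for $i=j-1,j$. Since $P_j-P_{j-1}$ is the projection onto $\psi$,

$$\|W\psi\|_{\mathbf x}\|W^{-1}\psi\|_{\mathbf x}=\|W(P_j-P_{j-1})W^{-1}\|\lesssim1. \tag{15}$$

It remains to bound the second factor from below. The function $u=\Gamma^{1-q}\psi=FE^{-1}\psi$ lies in $V_j^1$, say $u=\sum_{i\le j}a_iK_{\xi_i}$. Lemma 6 with $w=1$ gives $\|u\|_{\mathbf x}\lesssim1$, so $\|u\|_K\lesssim h^{-s}$. By Lemma 2, $a_j=\langle u,b_{\xi_j,ch}\rangle_K$, and thus $|a_j|\lesssim h^{d/2-2s}$. As $e$ vanishes on $\Xi_{j-1}$,

$$1=\langle u,\Gamma^{q-1}\psi\rangle_{\mathbf x}=h^{2s}\langle u,e\rangle_K=h^{2s}a_je(\xi_j)\lesssim h^{d/2}|e(\xi_j)|\lesssim\|W^{-1}e\|_{(h)}\lesssim\|W^{-1}\psi\|_{\mathbf x}.$$

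Now (15) gives $\|W\psi\|_{\mathbf x}\lesssim1$, and (14) gives

$$\|W\Gamma^k\psi\|_{(h)}\lesssim1,\qquad0\le k\le q. \tag{16}$$

By Lemma 1(b), $|\Gamma^k\psi(x)|\lesssim h^{-d/2}/W(x)$. This is (5) for the polynomial weight, and its exponential version for a local kernel. □

## 5 Error Analysis

Write $f=f_\rho$ and $\sigma=\min\{p\tau,2s+d\}$. The operators $A,R,\hat A,\hat R$ are taken at the indicated scale $h$ and act pointwise on bounded functions.

**Lemma 7.** *Under (1) and (7), for $0<h\le1$,*
$$\|R^qf\|_{L^p}\lesssim h^\tau,\qquad\|Rf\|_\rho^2\lesssim h^\sigma.$$
*If $\sigma>2s$, then $f$ has a version in $\mathcal H_K$, for which $\|Rf\|_{(h)}^2\lesssim h^\sigma$.*

*Proof.* Use Lemma 5(a) with $w=1/W$ centered at $x_0$. Since $\|1/W\|_\rho^2\lesssim h^d$,

$$|Ag(x_0)|\lesssim h^{-d/2}\|W^{-1}Ag\|_{(h)}\lesssim h^{-d/2}\|W^{-1}g\|_\rho\lesssim\|g\|_\infty.$$

The operator $A=L_K(L_K+h^{2s}I)^{-1}$ is symmetric. By duality and interpolation, $A$ and $R$ are bounded on every $L^p$, uniformly in $h$. Since $R^kL_K^k=h^{2sk}A^k$ and $k\le q$, condition (7) gives the first bound.

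As $R^qf$ is uniformly bounded, $\|R^qf\|_\rho^2\lesssim h^{p\tau}\le h^\sigma$. Expand $f$ in an $L^2_{\rho_X}$-orthonormal eigenbasis of $L_K$, with coefficients $f_i$ and eigenvalues $\lambda_i$. These eigenvalues are positive because $H^s(X)$ is dense in $L^2_{\rho_X}$. The operator $R$ has eigenvalues $r_i=h^{2s}/(\lambda_i+h^{2s})$, so

$$\sum_{\lambda_i\le h^{2s}}f_i^2\le4^q\|R^qf\|_\rho^2\lesssim h^\sigma.$$

The bound $\sum_{\lambda_i\le h^{2s}}f_i^2\lesssim h^\sigma$ is trivial for $h>1$. Summing over dyadic ranges of $\lambda_i$ gives $\sum r_i^2f_i^2\lesssim h^\sigma$, because $\sigma<4s$. If $\sigma>2s$, it also gives $\sum r_i^2f_i^2/\lambda_i\lesssim h^{\sigma-2s}$, and the last sum is $\|Rf\|_K^2$. □

For a bounded function $g$, put

$$Z_h(g)=\sup_{\|v\|_{(h)}\le1}|\langle g,v\rangle_{\mathbf x}-\langle g,v\rangle_\rho|.$$

Let $\kappa_x$ represent evaluation at $x$ for the norm $\|\cdot\|_{(h)}$. Then $\|\kappa_x\|_{(h)}^2\lesssim h^{-d}$, and $Z_h(g)$ is the norm of the centered mean of the independent vectors $g(x_i)\kappa_{x_i}$. Therefore

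$$\mathbb E\,Z_h(g)^2\lesssim h^{-d}\|g\|_\rho^2/m. \tag{17}$$

Let $\theta_j=\langle f,\psi_j\rangle_{\mathbf x}$. For $N=1,2,4,\dots$ with $N\le J$, define

$$\Lambda_N=\{j\le J:N\le j<2N\},\qquad\Delta_N=\sum_{j\in\Lambda_N}\min\{\theta_j^2,\gamma^2\}.$$

**Lemma 8.** *Under (1) and (7),*
$$\mathbb E[1_\Omega\Delta_N]\lesssim\min\big\{N\gamma^2,\ \gamma^{2-p}N^{1-\frac p2-\frac{p\tau}d}\big\}+\frac{N^{1-\sigma/d}}m. \tag{18}$$

*Proof.* Take $h=h_N$ and put $\tilde\psi_j=(I+\Gamma)^q\psi_j$. Then $\theta_j=\langle\hat R^qf,\tilde\psi_j\rangle_{\mathbf x}$. On $\Omega$, Theorem 1 gives $|\tilde\psi_j|\lesssim N^{1/2}\omega_j$ for $j\in\Lambda_N$, where $\omega_j(x)=(1+|x-\xi_j|/h)^{-\beta}$. Since $\beta>d$, we have $\int\omega_j\,d\rho_{\mathbf x}\lesssim1/N$, and $\sum_{j\in\Lambda_N}\omega_j\lesssim1$ by Lemma 2. Hölder's inequality yields

$$\sum_{j\in\Lambda_N}|\langle g,\tilde\psi_j\rangle_{\mathbf x}|^a\lesssim N^{1-a/2}\int|g|^a\,d\rho_{\mathbf x},\qquad1\le a\le2. \tag{19}$$

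Split $\theta_j=\theta_j'+\theta_j''$, where $\theta_j'=\langle R^qf,\tilde\psi_j\rangle_{\mathbf x}$. By (19) with $a=p$ and Lemma 7,

$$\mathbb E\Big[1_\Omega\sum_{j\in\Lambda_N}|\theta_j'|^p\Big]\lesssim N^{1-\frac p2-\frac{p\tau}d}.$$

To treat $\theta_j''$, subtract the two versions of (12). For bounded $g$ and $u=\hat Ag-Ag$ this gives

$$\langle u,v\rangle_{\mathbf x}+h^{2s}\langle u,v\rangle_K=\langle Rg,v\rangle_{\mathbf x}-\langle Rg,v\rangle_\rho.$$

Hence $\|u\|_{\mathbf x}\lesssim Z_h(Rg)$ on $\Omega$. Now use the identity

$$\hat R^q-R^q=\sum_{i=0}^{q-1}\hat R^{q-1-i}(A-\hat A)R^i.$$

The operators $\hat R$ and $R$ are contractions in $\|\cdot\|_{\mathbf x}$ and $\|\cdot\|_\rho$ respectively. By (19) with $a=2$, (17) and Lemma 7,

$$\mathbb E\Big[1_\Omega\sum_{j\in\Lambda_N}|\theta_j''|^2\Big]\lesssim\sum_{i=1}^q\mathbb E\,Z_h(R^if)^2\lesssim\frac{N^{1-\sigma/d}}m.$$

Finally, $\min\{\theta_j^2,\gamma^2\}\le2\min\{\gamma^2,\gamma^{2-p}|\theta_j'|^p\}+2|\theta_j''|^2$, and (18) follows. □

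We can now use the thresholding argument of Donoho and Johnstone [8].

*Proof of Theorem 4.* Given $\mathbf x$, the variable $S_j-\theta_j$ is sub-Gaussian with variance parameter $M^2/m$. Thus $\mathbb P(|S_j-\theta_j|>\gamma/4)\le2m^{-2}$. Let $\mathcal E$ be the event that $\Omega$ holds and $|S_j-\theta_j|\le\gamma/4$ for all $j\le J$. Its probability is at least $1-3/m$.

On $\mathcal E$, formula (4) shows that $|c_j^{\mathbf z}|\le|\theta_j|$, that $|c_j^{\mathbf z}-\theta_j|\le\gamma$, and that $c_j^{\mathbf z}=0$ when $|\theta_j|\le\gamma/4$. Hence

$$\sum_{j\in\Lambda_N}\Big((c_j^{\mathbf z}-\theta_j)^2+\gamma^21_{\{c_j^{\mathbf z}\ne0\}}\Big)\lesssim\Delta_N. \tag{20}$$

We treat the norms together. Let $t=0$ and $\|\cdot\|_*$ be $\|\cdot\|_\rho$ or $\|\cdot\|_{\mathbf x}$, or let $t=s$ and $\|\cdot\|_*=\|\cdot\|_K$. In parts (a) and (b) the hypothesis reads $p(2\tau+d)>2(2t+d)$. It implies $\tau>t$ and $p\tau-2t>2d(\tau-t)/(2\tau+d)$. Therefore

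$$\zeta:=\min\Big\{1,\frac{\sigma-2t}d\Big\}>\frac{2(\tau-t)}{2\tau+d}>0. \tag{21}$$

In particular $\sigma>2s$ in part (b), where we use the version of $f$ given by Lemma 7.

First consider $f-P_Jf$, with $h=h_J$. Let $e$ be the component of $Af$ that is $\mathcal H_K$-orthogonal to $V_J^q$. Lemma 3(c) and (12) give

$$\|e\|_{(h)}^2\lesssim h^{2s}\langle Af,e\rangle_K=\langle Rf,e\rangle_\rho,$$

so $\|e\|_{(h)}\lesssim\|Rf\|_\rho$. We have $f-P_Jf=Rf+e-P_J(Rf+e)$, and Lemma 3(b) gives $\|P_J(Rf+e)\|_{(h)}\lesssim\|Rf\|_{\mathbf x}+\|e\|_{\mathbf x}$. By Lemma 7 and (9),

$$\mathbb E\big[1_\Omega\|f-P_Jf\|_*^2\big]\lesssim J^{-(\sigma-2t)/d}. \tag{22}$$

Next, $f^{\mathbf z}-P_Jf=\sum_N\sum_{j\in\Lambda_N}(c_j^{\mathbf z}-\theta_j)\psi_j$. Apply Lemma 3(b) to each block. By (20) and Minkowski's inequality,

$$\Big(\mathbb E\big[1_{\mathcal E}\|f^{\mathbf z}-P_Jf\|_*^2\big]\Big)^{1/2}\lesssim\sum_N\Big(N^{2t/d}\,\mathbb E[1_\Omega\Delta_N]\Big)^{1/2}. \tag{23}$$

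The two terms in the minimum in (18) are comparable at $N_*=(m/\log m)^{d/(2\tau+d)}$. After multiplication by $N^{2t/d}$, the first grows geometrically in the dyadic index and the second decays geometrically, by the hypothesis on $p$. Their contribution to the square of (23) is therefore

$$\lesssim N_*^{1+2t/d}\gamma^2\asymp\Big(\frac{\log m}m\Big)^{\frac{2(\tau-t)}{2\tau+d}}.$$

The last term in (18), multiplied by $N^{2t/d}$, is at most $m^{-\zeta}$, and there are $O(\log m)$ blocks. So this term and (22) together contribute $O(m^{-\zeta}\log^2m)$, which is of smaller order by (21). This proves the error bounds in (a) and (b). The sparsity bound follows from $\gamma^2\|c^{\mathbf z}\|_0\lesssim\sum_N\Delta_N$ and the same summation with $t=0$.

In part (c) we have $\sigma=p\tau\le d/2$, and the exponent $1-\frac p2-\frac{p\tau}d$ is nonnegative. Since $\gamma^2J\lesssim1$, each block satisfies

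$$\mathbb E[1_\Omega\Delta_N]\lesssim J^{-p\tau/d}\lesssim m^{-p\tau/d}\log m.$$

On $\mathcal E$, Lemma 3(b) for $V_J^q$ gives $\|f^{\mathbf z}-P_Jf\|_\rho^2\lesssim\sum_N\Delta_N$. Estimate (22) with $t=0$ needs no hypothesis on $p(2\tau+d)$. This proves (c). □

*Proof of Corollary 1.* Let $h=h_j$, let $W$ be the exponential weight centered at $\xi_j$, and put $b_i=b_{\xi_i,ch}$. By Lemma 2, $a_{ij}=\langle\psi_j,b_i\rangle_K$. Lemma 4, (16) and Lemma 1 give

$$h^{2s}|a_{ij}|\lesssim\|W\psi_j\|_{(h)}\|W^{-1}b_i\|_{(h)}\lesssim h^{d/2}/W(\xi_i).$$

So $|a_{ij}|>m^{-3}$ forces $|\xi_i-\xi_j|\lesssim h\log m$. By separation, at most $C\log^dm$ indices $i\le j$ have this property. On $\mathcal E$ we have $|c_j^{\mathbf z}|\le|\theta_j|\le M$. The deleted terms thus have total norm at most $MJ^2m^{-3}\sup_x\|K_x\|_K\lesssim1/m$. □

## 6 Achieving Spatial Adaptivity

We now verify the general conditions for Matérn kernels and prove the lower bounds.

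*Proof of Theorem 2.* The radial profile $\phi$ of a Matérn kernel of index $\nu$ and length scale $\ell$ does not depend on the dimension. Thus, for $z\in\mathbb R^d$,

$$\phi(|z|)=c\int_{\mathbb R^d}e^{iz\cdot\omega}(\ell^{-2}+|\omega|^2)^{-s}\,d\omega.$$

Let $\chi$ parametrize a piece of $X$ over a small convex set. Then $\chi(u)-\chi(v)=Y(u,v)(u-v)$ for a smooth $n\times d$ matrix $Y$ of full rank. With $\Theta=(Y^TY)^{1/2}$ we have $|\chi(u)-\chi(v)|=|\Theta(u,v)(u-v)|$, and so

$$K(\chi(u),\chi(v))=c\int_{\mathbb R^d}e^{i(u-v)\cdot\omega}\big(\ell^{-2}+|\Theta^{-1}\omega|^2\big)^{-s}(\det\Theta)^{-1}\,d\omega.$$

Also, $K$ is smooth off the diagonal. Hence $Tg=\int g(x)K_x\,dx$ is a self-adjoint elliptic pseudodifferential operator of order $-2s$. It is positive and injective, because the Matérn function has a positive Fourier transform on $\mathbb R^n$.

We use three standard facts about such operators on a compact manifold without boundary.

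- The inverse of an invertible elliptic operator of order $-2s$ is an elliptic operator of order $2s$ [25, §8].
- An operator of order $2s>0$ has a kernel that is $O(|x-x'|^{-d-2s})$ off the diagonal [27, Chapter VI, §4].
- An operator of order $a$ maps $B^a_{p,1}$ boundedly into $B^0_{p,1}\subset L^p$ for $p\ge1$ [30, Chapter 6].

The first fact gives $\mathcal H_K=T^{1/2}L^2=[L^2,H^{2s}]_{1/2}=H^s(X)$, in agreement with [11], and $\langle u,v\rangle_K=\langle T^{-1}u,v\rangle$. The second then gives (2).

Let $\varrho$ be the density of $\rho_X$, so that $L_K^{-1}=\varrho^{-1}T^{-1}$. Take $k=1$ if $\tau<2s$. Otherwise take $k=q$; then $\varrho$ is smooth and $L_K^{-k}$ is a pseudodifferential operator of order $2sk$. In both cases the third fact gives $\|L_K^{-k}v\|_{L^p}\lesssim\|v\|_{B^{2sk}_{p,1}}$. The interpolation identity

$$B^\tau_{p,\infty}=(B^0_{p,1},B^{2sk}_{p,1})_{\tau/(2sk),\infty}$$

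now yields (7) with $D\lesssim\|f_\rho\|_{B^\tau_{p,\infty}}$. The inequality $\tau>d/p-d/2$ is the hypothesis of Theorem 4(a), which completes the proof. □

The same proof shows that Theorem 4(c) applies to bounded functions in $B^1_{1,\infty}$ when $d\ge2$. These include bounded functions of bounded variation, for which the rate is $m^{-1/d}\log^2m$.

*Proof of Theorem 3.* (a) Let $h=m^{-1/(2\tau'+d)}$, and take an $h$-separated set $\{z_a\}$ of $N\asymp h^{-d}$ points. For small $c$, the functions $f_a=ch^{\tau-d/p}b_{z_a,h}$ belong to $\mathcal B$. They have disjoint supports and $\|f_a\|_\rho^2\asymp h^{2\tau'}$. On $\Omega$ they also satisfy $\|f_a\|_{\mathbf x}^2\lesssim h^{2\tau'}$.

Given $\mathbf x$, the estimator is a linear map $T:L^2_{\rho_{\mathbf x}}\to L^2_{\rho_X}$. Its conditional risk at $f_a$ is $\|Tf_a-f_a\|_\rho^2+\frac{M^2}m\|T\|_{\rm HS}^2$. On $\Omega$, orthogonality gives $\sum_a\|Tf_a\|_\rho^2\lesssim h^{2\tau'}\|T\|_{\rm HS}^2$. Hence

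$$h^{2\tau'}\lesssim\frac1N\sum_a\|f_a\|_\rho^2\lesssim\frac1N\sum_a\|Tf_a-f_a\|_\rho^2+h^{2\tau'+d}\|T\|_{\rm HS}^2.$$

Since $h^{2\tau'+d}=1/m$, the average risk over the $f_a$ is $\gtrsim h^{2\tau'}$.

(b) The kernel is local and $L_K^{-1}$ is an elliptic differential operator of order $2s$. So (6) follows as in the proof of Theorem 2.

For the lower bound, let $N=\lceil m^{1/(2\tau)}\rceil$, $h=1/N$ and $\phi_l(x)=\cos lx$, where $x$ is the angle. Then $L_K\phi_l=\lambda_l\phi_l$ with $\lambda_l=(1+l^{2s})^{-1}$. Fix a nonzero smooth function $0\le\chi\le1$ supported in $[1,2]$, and put

$$f=c_1m^{-1/2}\sum_{l=N}^{2N}\chi(l/N)\phi_l.$$

Poisson summation gives $\|f\|_{L^1}\lesssim c_1m^{-1/2}$. The frequencies of $f$ are of size $N$, so $\|f\|_{B^\tau_{1,\infty}}\lesssim c_1$. Also $\|f\|_\infty\lesssim N/\sqrt m\to0$. Fix $c_1$ so small that $\pm f\in\mathcal B$. Then $\|f\|_\rho^2\asymp N/m$ and $\|f\|_K^2\lesssim N^{2s+1}/m$.

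With probability tending to one, $\Omega$ holds together with

$$\|f\|_{\mathbf x}^2\gtrsim N/m,\qquad\max_{N\le l\le2N}Z_h(\phi_l)\lesssim\sqrt{N\log m/m}.$$

The first bound is Chebyshev's inequality. The second follows from Hoeffding's inequality in Hilbert space [23], by which the centered mean of $m$ independent vectors of norm at most $a$ exceeds $t$ in norm with probability at most $2e^{-mt^2/(8a^2)}$. We work on this event.

Let $\lambda_i^{\mathbf x}$ be the eigenvalue of $e_i$, and now put $\theta_i=\langle f,e_i\rangle_{\mathbf x}$. We have $\sum\theta_i^2=\|f\|_{\mathbf x}^2$ and, by Bessel's inequality in $\mathcal H_K$, $\sum\theta_i^2/\lambda_i^{\mathbf x}\le\|f\|_K^2$. For small $c_2$, the set $\mathcal S=\{i:\lambda_i^{\mathbf x}\ge c_2N^{-2s}\}$ therefore satisfies

$$\sum_{i\in\mathcal S}\theta_i^2\gtrsim N/m. \tag{24}$$

Let $i\in\mathcal S$. Since $\|e_i\|_K^2=1/\lambda_i^{\mathbf x}$, (9) gives $\|e_i\|_{(h)}\lesssim1$. The identities $\langle\phi_l,e_i\rangle_{\mathbf x}=\lambda_i^{\mathbf x}\langle\phi_l,e_i\rangle_K$ and $\langle\phi_l,e_i\rangle_\rho=\lambda_l\langle\phi_l,e_i\rangle_K$ then imply

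$$|1-\lambda_l/\lambda_i^{\mathbf x}|\,|\langle\phi_l,e_i\rangle_{\mathbf x}|\lesssim Z_h(\phi_l).$$

Choose $l_i\in[N,2N]$ with $\lambda_{l_i}$ nearest to $\lambda_i^{\mathbf x}$. Consecutive $\lambda_l$ in this range differ by $\gtrsim N^{-2s-1}$. Considering separately $\lambda_i^{\mathbf x}\le2\lambda_N$ and $\lambda_i^{\mathbf x}>2\lambda_N$, we find $|1-\lambda_l/\lambda_i^{\mathbf x}|\gtrsim|l-l_i|/N$. For $l=l_i$ we use $|\langle\phi_l,e_i\rangle_{\mathbf x}|\le1$. Summing over $l$ gives

$$|\theta_i|\lesssim m^{-1/2}\Big(1+N\log N\sqrt{N\log m/m}\Big)\lesssim m^{-1/2},$$

where the last step uses $\tau>3/2$.

Under $f_\rho=\pm f$, the argument of $\eta_i$ has conditional law $N(\pm\theta_i,M^2/m)$, with density $p_\pm$. The sum of the two risks in coordinate $i$ is at least $2\theta_i^2\int\min\{p_+,p_-\}$, which is $\gtrsim\theta_i^2$ for $i\in\mathcal S$. By (24), one of $\pm f$ has risk $\gtrsim N/m\ge m^{-(2\tau-1)/(2\tau)}$. □

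## 7 Further Remarks and Discussion

The analysis explains why the two kinds of features behave differently. Each step of the QR algorithm adds $2s$ orders of cancellation, and any fixed number of steps preserves localization. The limit separates individual frequencies. In the proof of Theorem 3(b), a single narrow bump is spread over many eigenfunctions, with coefficients no larger than the order of the noise. Our constants depend on $q$, and we have not determined how fast $q$ may grow with $m$.

The parameter $\gamma$ depends only on $m$ and $M$, and the same output attains the rates in $L^2_{\rho_X}$ and in $\mathcal H_K$. We have not analyzed the cross-validation procedure used in the simulation of [15].

Our hypotheses on the kernel and the inputs are more restrictive than those of [15], while the hypothesis on the regression function is weaker once $q$ is large enough. Gaussian kernels and vanishing densities are not covered. On a manifold with boundary, condition (7) may impose boundary conditions, and Matérn kernels restricted to such a manifold are not covered by Theorem 2. Corollary 1 is proved only for local kernels and $q=1$.

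Pivoting enters the proofs only through Lemma 2, so any ordering with that property can be used. It would be interesting to know whether the random order in which the sample arrives already suffices.
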